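# Sparse Orthonormal Transforms of Independent Star-Shaped Sources: Optimality in Mean and in Laplace Order

Claude

*Autonomous unpublished manuscript*

***Abstract*— The sparse orthonormal transform (SOT) of a random signal minimizes the expected squared error plus a fixed price per retained coefficient. Sezer, Guleryuz and Altunbasak proved that the Karhunen–Loève transform (KLT) is an SOT of every zero-mean Gaussian signal. We weaken the hypothesis of this theorem and strengthen its conclusion. Suppose that the coefficients in some orthonormal basis are independent and symmetric, and that each dominates the Gaussian in the star order. We show that this basis minimizes the cost in the Laplace-transform order, a conclusion that is stronger than optimality in mean even for Gaussian signals. No moment or unimodality assumption is needed. We also determine all minimizers of the mean cost at every positive price. The star condition is necessary for the underlying coefficientwise inequality to hold against all Gaussian components. For identically distributed unimodal components satisfying the reverse condition, the independent basis has the largest mean cost. A main tool is a Golden–Thompson type inequality for products of functions of correlated Gaussian variables.**

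***Index Terms*— Sparse orthonormal transforms, Karhunen–Loève transform, nonlinear approximation, independent components, star order, Laplace-transform order.**

## I. Introduction

Thresholding in an orthonormal basis is a basic step of transform compression, and its performance depends on the choice of basis. Sezer, Guleryuz and Altunbasak [1] measure this performance by the squared error plus $\lambda$ times the number of retained coefficients. They call a minimizer of the expected cost a sparse orthonormal transform. Their main theorem [1, Prop. 1] identifies the SOT with the KLT for Gaussian signals. Outside the Gaussian case they give two-dimensional examples at a single value of $\lambda$. In these examples the basis of independent components is the best one for a Laplacian signal and the worst one for a uniform signal.

Related work falls into two groups. The first keeps the Gaussian model and fixes the number $n$ of retained coefficients. Mallat and Zeitouni [2] conjectured that the KLT is then optimal and proved it for $n=1$. Litvak and Tikhomirov [3] proved optimality of the error up to a universal constant. Gao, Ji and Liu [4] proved optimality of the retained energy up to a factor $1+O(n^{-1/2})$.

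The second group studies non-Gaussian components. Averkamp and Houdré [5] and Eskenazis, Nayar and Tkocz [6] compare weighted sums of Gaussian scale mixtures. For such mixtures, mean optimality of the independent basis follows from [1] by conditioning on the scales. Densities that are log-convex in the square of their argument are used to study separating optima in blind deconvolution and independent component analysis [7], [8]. Sums of uniform variables are compared in [9], and sparsest bases of spike processes are found in [10].

This paper goes beyond these results in three respects.

- *Source class:* We treat independent components of the form $T(z)$, where $z$ is standard Gaussian, $T$ is odd, and $T(w)/w$ is nonnegative and nondecreasing for $w>0$. This class strictly contains both the scale mixtures and the log-convex class above. Its members may have gaps in their support, several modes, and no finite moments.
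- *Mode of optimality:* We compare the entire Laplace transforms of the random costs. Such comparisons are known for $\ell_q$ norms of standard Gaussian vectors on subspaces [11], [6]. To our knowledge, the comparison for the thresholding cost and an arbitrary covariance is new even for Gaussian signals.
- *Uniqueness and sharpness:* We find all SOTs of these sources, including when the KLT is degenerate. We show that the class is exactly the one for which the coefficientwise inequality behind [1, Prop. 1] holds against Gaussian components. We also prove the Laplacian and uniform observations of [1] in every dimension and for every $\lambda>0$.

We do not settle the Mallat–Zeitouni conjecture, although our theorem extends the dimension-free bound of [4] to the finite-variance sources in our class.

Section II defines the sources and states the main result. Section III presents the two inequalities on which it rests. Section IV discusses sharpness, and Section V concludes. The longer proofs are in the appendices.

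## II. Sparse Orthonormal Transforms of Star Sources

### A. Preliminaries

Throughout, $z,z_1,\dots,z_N$ are independent standard Gaussian variables, $\varphi$ is their density, and $Q(w)=\Pr(|z|>w)$. For $\lambda>0$ put
$$r=\sqrt\lambda,\qquad \kappa_\lambda(t)=\min(t^2,\lambda)=t^2-(t^2-\lambda)_+ .$$
We write $\kappa$ when $\lambda$ is fixed. The zero variable counts as Gaussian with variance zero.

*Definition 1 (Cost and SOT [1]):* For a random signal $x\in\mathbb R^N$ and an orthonormal matrix $\mathbf G$ with columns $g_i$, the realized cost is
$$J(\mathbf G,\lambda)=\min_\alpha\{\|x-\mathbf G\alpha\|^2+\lambda\|\alpha\|_0\}=\sum_{i=1}^N\kappa_\lambda(g_i^Tx). \tag{1}$$
The mean cost is $\mathcal C(\mathbf G,\lambda)=E[J(\mathbf G,\lambda)]$. An SOT is an orthonormal minimizer of $\mathcal C(\cdot,\lambda)$.

*Remark:* The second expression in (1) follows by minimizing over each coefficient separately. Since $0\le J\le N\lambda$, the definition requires no moments of $x$.

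### B. Motivation and Definition of Star Sources

At a given threshold, the natural Gaussian proxy for a variable is the one that exceeds the threshold with the same probability. We consider variables whose proxy grows wider as the threshold increases.

*Definition 2 (Star Source):* A *star map* is an odd function $T:\mathbb R\to\mathbb R$ such that $T(w)/w$ is nonnegative and nondecreasing on $(0,\infty)$. A *star variable* has the law of $T(z)$ for a star map $T$. A *star source* is a signal $x=\mathbf P\xi$, where $\mathbf P$ is orthonormal and $\xi_1,\dots,\xi_N$ are independent star variables.

*Remark:* The condition says that $|\xi_a|$ dominates $|z|$ in the classical star order [12]. If the variances are finite, then $\mathbf P$ is a KLT of $x$.

*Lemma 1 (Apparent Scale):* Let $\xi$ be a symmetric scalar variable that is not almost surely zero. It is a star variable if and only if $0<\Pr(|\xi|>t)<1$ for all $t>0$ and the function $\sigma$ defined by
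$$\Pr(|\xi|>t)=Q\big(t/\sigma(t)\big)$$
is nondecreasing. In that case $|\xi|$ has a density $q$ on $(0,\infty)$, and almost everywhere
$$q(t)\le \frac{2}{\sigma(t)}\,\varphi\Big(\frac t{\sigma(t)}\Big). \tag{2}$$

*Proof:* Let $\xi=T(z)$ and $w(t)=\sup\{w\ge0:T(w)\le t\}$. Then $0<w(t)<\infty$ and $\Pr(|\xi|>t)=Q(w(t))$, so $\sigma(t)=t/w(t)$. For $b\ge1$, the inequality $T(w)\le bt$ implies $T(w/b)\le t$. Hence $w(bt)\le bw(t)$, and $\sigma$ is nondecreasing.

Conversely, suppose $\sigma$ is nondecreasing. Then $w(t)=t/\sigma(t)$ is nondecreasing, tends to infinity, and satisfies $w(bt)\le bw(t)$ for $b\ge1$. It is therefore locally Lipschitz with $w'\le w/t$, which gives (2). For $v>0$ put $T(v)=\inf\{t>0:w(t)\ge v\}$. Then $T(bv)\ge bT(v)$. Moreover, $T(v)\le t$ exactly when $v\le w(t)$. So the odd extension of $T$ is a star map representing $\xi$. ∎

*Discussion:* Suppose that $\xi$ is symmetric and that, apart from a possible atom at zero, $|\xi|$ has a positive density $q$ with $\log q(\sqrt y)$ convex in $y$. Then $\xi$ is a star variable. Otherwise there would be $t_1<t_2$ and $s$ with $\sigma(t_1)>s>\sigma(t_2)$. Let $q_s$ be the density of $s|z|$. The integrals of $q-q_s$ over $(0,t_1)$, $(t_1,t_2)$ and $(t_2,\infty)$ would have signs $-,+,-$. This is impossible because $\log(q/q_s)$ is convex in $t^2$.

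The class thus contains every Gaussian scale mixture. Examples are the Laplacian, Student, symmetric stable and Bernoulli–Gaussian laws, and the generalized Gaussians with exponent at most two. It also contains laws with no such structure, such as that of $z\mathbf 1_{\{|z|>1\}}$.

### C. SOT Over Star Sources: SOT vs. KLT

*Proposition 1 (Main Result):* Let $x=\mathbf P\xi$ be a star source, let $\mathbf G$ be orthonormal, and let $\lambda>0$. Put $\mathbf U=\mathbf G^T\mathbf P$.

(i) For every $\theta>0$,
$$E\big[e^{-\theta J(\mathbf G,\lambda)}\big]\le E\big[e^{-\theta J(\mathbf P,\lambda)}\big]. \tag{3}$$

(ii) We have $\mathcal C(\mathbf G,\lambda)\ge\mathcal C(\mathbf P,\lambda)$. Equality holds if and only if, for every row $i$ of $\mathbf U$ with at least two nonzero entries, the variables $\{\xi_a:U_{ia}\ne0\}$ are Gaussian with a common variance.

In particular, the set of SOTs does not depend on $\lambda>0$. If no two components are Gaussian with the same variance, then $\mathbf P$ is the only SOT up to the order and signs of its columns.

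*Proof:* Part (i) is proved in Appendix III. For part (ii), apply Proposition 3 below to each row of $\mathbf U$ and sum, using $\sum_iU_{ia}^2=1$. ∎

*Remark:* For Gaussian components, part (ii) contains [1, Prop. 1]. Its inequality is also the first-order term of (3) at $\theta=0$. By conditioning, both inequalities remain valid when $x$ is a star source conditionally on a hidden variable, provided $\mathbf P$ does not depend on that variable.

*Corollary 2:* Let $x=\mathbf P\xi$ be a star source and let $\lambda>0$. The following comparisons hold over all orthonormal $\mathbf G$.

(a) $\mathbf P$ minimizes $E[\Psi(J(\mathbf G,\lambda))]$ for every Bernstein function $\Psi$. Examples are $\Psi(j)=j^p$ with $0<p\le1$ and $\Psi(j)=\log(1+j/c)$ with $c>0$.

(b) Let $J_1,J_2,\dots$ be the costs of independent copies of $x$. For every $\gamma$, the basis $\mathbf P$ maximizes $\lim_{B\to\infty}B^{-1}\log\Pr(J_1+\dots+J_B\le B\gamma)$.

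(c) $\mathbf P$ minimizes $\sum_iE[\psi((g_i^Tx)^2)]$ for every continuous, concave, nondecreasing $\psi$ on $[0,\infty)$ with $\psi(0)=0$.

(d) Suppose the variances are finite. For $1\le n<N$, let $\mathcal E_n(\mathbf G)$ be the expected sum of the $n$ largest values of $(g_i^Tx)^2$. Then
$$\mathcal E_n(\mathbf P)\ge\gamma_n\,\mathcal E_n(\mathbf G),\qquad \gamma_n=1-e^{-n}n^n/n!.$$

*Proof:* A Bernstein function has the form $a+bj+\int(1-e^{-\theta j})\,\nu(d\theta)$ with $a,b,\nu\ge0$, which gives (a). By Cramér's theorem [13], the limit in (b) is $\inf_{\theta\ge0}\{\theta\gamma+\log E[e^{-\theta J}]\}$, so (3) applies. For (c), write $\psi(y)=by+\int\min(y,\lambda)\,\nu(d\lambda)$ with $b,\nu\ge0$ and use part (ii).

For (d) we follow [4]. Let $m(t)=\sum_a\Pr(\xi_a^2>t)$. For every $\lambda\ge0$,
$$\mathcal E_n(\mathbf G)\le n\lambda+\sum_iE\big[((g_i^Tx)^2-\lambda)_+\big]\le n\lambda+\int_\lambda^\infty m(t)\,dt,$$
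where the second step is part (ii). At $\lambda=\inf\{t\ge0:m(t)\le n\}$ the right side equals $\int_0^\infty\min(n,m(t))\,dt$.

Any sum $K$ of independent Bernoulli variables satisfies $E[\min(n,K)]\ge\gamma_n\min(n,E[K])$; see [4, Lemma 5 and Sec. 3.3]. Apply this to $K=\#\{a:\xi_a^2>t\}$ and integrate over $t$. The left side integrates to $\mathcal E_n(\mathbf P)$. ∎

## III. Main Inequalities

### A. A Single Coefficient

The mean cost can be handled one coefficient at a time. The argument also allows some dependence between components.

*Proposition 3 (Coefficientwise Inequality):* Let $Z\in\mathbb R^N$ have a density that is a nonincreasing function of the Euclidean norm. Let $\xi_a=T_a(Z_a)$ for star maps $T_a$. Put
$$w_a=\sup\{w\ge0:T_a(w)\le r\},\qquad s_a=r/w_a,\qquad h(v)=E[\kappa(\sqrt v\,Z_1)],$$
with $s_a=0$ if $T_a\equiv0$. Then, for every unit vector $u$,
$$E[\kappa(u^T\xi)]-\sum_au_a^2E[\kappa(\xi_a)]\ \ge\ h\Big(\sum_au_a^2s_a^2\Big)-\sum_au_a^2h(s_a^2)\ \ge\ 0. \tag{4}$$
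If $Z$ is standard Gaussian, the left side vanishes if and only if either $u$ has one nonzero entry or the variables $\{\xi_a:u_a\neq0\}$ are Gaussian with a common variance.

*Proof:* See Appendix I. ∎

*Remark:* For a star source, $s_a$ is the apparent scale of $\xi_a$ at the threshold $r$. So the excess mean cost of any basis is at least its excess for the Gaussian signal with these standard deviations.

### B. Products Over Gaussian Processes

The left side of (3) depends on the joint law of the rotated coefficients, so a coefficientwise bound is not enough. The next result controls this dependence for Gaussian signals.

*Proposition 4 (Gaussian Product Bound):* Let $\mathbf U$ be orthonormal, let $d_1,\dots,d_N\ge0$, and put $X_i=\sum_aU_{ia}\sqrt{d_a}\,z_a$. Let $f_1,\dots,f_N:[0,\infty)\to(0,\infty)$ be continuous, nonincreasing and log-convex. Then
$$E\Big[\prod_if_i(X_i^2)\Big]\le\prod_{i,a}\big(E[f_i(d_az^2)]\big)^{U_{ia}^2}. \tag{5}$$

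*Proof:* See Appendix II. ∎

*Remark:* Equality holds when $\mathbf U$ is a signed permutation. For exponential $f_i$, (5) is a determinant inequality that follows from the Golden–Thompson inequality. Our application needs $f_i(y)=e^{-\theta\min(y,\lambda)}$, which is log-convex but is not a mixture of exponentials.

## IV. Sharpness

### A. Necessity of the Star Condition

*Proposition 5 (Converse to Proposition 3):* A symmetric variable $\xi$, independent of $z$, is a star variable if and only if
$$E\big[\kappa_\lambda(\sqrt{1-\epsilon}\,\xi+\sqrt\epsilon\,sz)\big]\ge(1-\epsilon)E[\kappa_\lambda(\xi)]+\epsilon E[\kappa_\lambda(sz)] \tag{6}$$
for all $\lambda>0$, $s>0$ and $0<\epsilon<1$.

*Proof:* See Appendix IV. ∎

*Remark:* The converse concerns the coefficientwise inequality. We do not claim that the star condition is necessary for optimality of the summed cost, where slack in one coefficient may offset a deficit in another.

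### B. The Reverse Condition

*Proposition 6 (Worst Basis):* Let $x=\mathbf P\xi$, where $\mathbf P$ is orthonormal and the $\xi_a$ are independent copies of $T(z)$. Suppose that $T$ is odd and nondecreasing, that $T(w)/w$ is nonincreasing on $(0,\infty)$, and that $T(z)$ has a symmetric unimodal density. Then $\mathcal C(\mathbf G,\lambda)\le\mathcal C(\mathbf P,\lambda)$ for all orthonormal $\mathbf G$ and all $\lambda>0$.

*Proof:* It suffices to show that the left side of (4) is nonpositive for each unit vector $u$. If $|\xi_1|\le r$ almost surely, this follows from $\kappa(t)\le t^2$.

Otherwise, note that $T$ is continuous on $(0,\infty)$ and that unimodality forces $T(0+)=0$. So $T(w_0)=r$ for some $w_0>0$. Put $s=r/w_0$. Then
$$sw\le T(w)\le r\quad(0\le w\le w_0),\qquad r\le T(w)\le sw\quad(w\ge w_0). \tag{7}$$

We replace the components by $sz_a$ one at a time. When $\xi_a$ is replaced, let $R$ be the weighted sum of the other current components. It has finite variance. It is also symmetric unimodal, since this property is preserved by convolution. Put
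$$D(t)=E[\kappa(u_at+R)]-u_a^2\kappa(t).$$
On $[-r,r]$ we have $D(t)=E[R^2]-E[((u_at+R)^2-\lambda)_+]$, which is even and concave. So $D$ is nonincreasing on $[0,r]$. On $[r,\infty)$ it is nondecreasing, because $\Pr(|u_at+R|\le c)$ is nonincreasing in $t\ge0$ for every $c$.

By (7), $D(T(z))\le D(sz)$. Hence no replacement decreases the left side of (4). After all replacements its value is zero. ∎

*Remark:* The uniform law satisfies the hypothesis because its map $T$ is concave on $(0,\infty)$. So do the generalized Gaussians with exponent at least two, by the sign argument of Section II-B with the signs reversed. For identically distributed generalized Gaussian components, the independent basis therefore minimizes the mean cost when the exponent is at most two and maximizes it when the exponent is at least two.

## V. Conclusion

The optimality of the KLT under a fixed price per coefficient extends from Gaussian signals to the independent basis of every star source. For these sources it holds in the Laplace-transform order. The mean cost identifies the basis except within groups of Gaussian components of equal variance. We have not compared positive exponential moments of the cost, and we do not know whether (3) can be strengthened to stochastic domination.

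## Appendix I: Proof of Proposition 3

We first enlarge the values below the threshold to Gaussian-like ones, using convexity. We then contract the values above it, using a one-dimensional comparison. The second step combines monotone transport with a rotation, an idea from Rioul's proof of the entropy power inequality [14].

Since $T_a(w)/w$ is nondecreasing,
$$T_a(w)\le s_aw\le r\quad(0<w<w_a),\qquad T_a(w)\ge s_aw\ge r\quad(w>w_a). \tag{8}$$
Let $e_a$ be the odd function with $e_a(w)=w\,(T_a(w)/w-s_a)_+$ for $w>0$. It is nondecreasing on $\mathbb R$. Define
$$\tilde\xi_a=s_aZ_a+e_a(Z_a).$$
By (8), almost surely,
$$|\xi_a|\le|\tilde\xi_a|,\qquad(\xi_a^2-\lambda)_+=(\tilde\xi_a^2-\lambda)_+,\qquad\kappa(\tilde\xi_a)=\kappa(s_aZ_a). \tag{9}$$

*Step 1: Values below the threshold.* Put $\delta(v)=\kappa(u^Tv)-\sum_au_a^2\kappa(v_a)$. For fixed $v$ and independent uniform signs $\varepsilon_a$, the quadratic terms cancel on averaging:
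$$E_\varepsilon[\delta(\varepsilon_1v_1,\dots,\varepsilon_Nv_N)]=\sum_au_a^2(v_a^2-\lambda)_+-E_\varepsilon\Big[\Big(\big(\textstyle\sum_a\varepsilon_au_av_a\big)^2-\lambda\Big)_+\Big]. \tag{10}$$
The last expectation is even and convex in each $v_a$, so it is nondecreasing in each $|v_a|$. The law of $Z$ is invariant under sign changes. Hence (9) and (10) give
$$E[\delta(\xi)]\ge E[\delta(\tilde\xi)]=E[\kappa(u^T\tilde\xi)]-\sum_au_a^2h(s_a^2). \tag{11}$$

*Step 2: Values above the threshold.* Let $\rho^2=\sum_au_a^2s_a^2$. We claim that $E[\kappa(u^T\tilde\xi)]\ge h(\rho^2)$. This is trivial if $\rho=0$.

Otherwise let $v$ be the unit vector with $v_a=u_as_a/\rho$, and write $Z=y+\tau v$ with $y\perp v$. Then
$$u^T\tilde\xi=\rho\tau+\sum_au_ae_a(y_a+\tau v_a). \tag{12}$$
Every term of the sum is nondecreasing in $\tau$, because $u_av_a\ge0$. For fixed $y$, the set of $\tau$ with $|u^T\tilde\xi|\le t$ is therefore an interval of length at most $2t/\rho$. The conditional density of $\tau$ given $y$ is a nonincreasing function of $|\tau|$. Hence
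$$\Pr(|u^T\tilde\xi|\le t\mid y)\le\Pr(|\rho\tau|\le t\mid y). \tag{13}$$
The claim follows because $E[\kappa(W)]=\int_0^r2t\Pr(|W|>t)\,dt$ for any $W$, and $\tau$ has the law of $Z_1$.

With (11), this proves the first inequality in (4). The second is Jensen's inequality, since $h(v)=E[\min(vZ_1^2,\lambda)]$ is concave.

*Step 3: Equality.* Let $Z$ be standard Gaussian. The stated cases clearly give equality. Conversely, suppose that $E[\delta(\xi)]=0$ and that the support $\mathcal A$ of $u$ has at least two elements.

The derivative $h'(v)=E[z^2;\,vz^2<\lambda]$ is strictly decreasing. Equality in Jensen's inequality thus gives $s_a=s$ for all $a\in\mathcal A$. If $s=0$, these components vanish and we are done. Assume $s>0$, so that $\rho=s$ and $v=u$.

Equality must hold in (13) for almost every $y$ and almost every $t\in(0,r)$. The Gaussian density is strictly decreasing in $|\tau|$, so the interval in Step 2 then has endpoints $\pm t/s$. The sum in (12) must be constant inside that interval, and so must each of its nondecreasing terms.

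Thus, for almost every $y$ and each $a\in\mathcal A$, the function $e_a$ is constant on the open interval with center $y_a$ and length $2r|u_a|/s$. Since $|u_a|<1$, the variable $y_a$ is a nondegenerate Gaussian, so these centers are dense. It follows that $e_a\equiv0$ and $\tilde\xi_a=sZ_a$.

Equality must also hold in (11). Fix $a\in\mathcal A$. By the monotonicity in (10), replacing only $\tilde\xi_a$ by $\xi_a$ leaves $E[\delta(\tilde\xi)]$ unchanged. Hence $E[\beta(\xi_a)]=E[\beta(sZ_a)]$, where
$$\beta(t)=E\big[((u_at+R)^2-\lambda)_+\big],\qquad R=s\sum_{b\ne a}u_bZ_b .$$
Since $R$ is a nondegenerate Gaussian, $\beta$ is even and strictly convex. As $|\xi_a|\le s|Z_a|$, we conclude that $\xi_a=sZ_a$ almost surely. ∎

## Appendix II: Proof of Proposition 4

The proof is a monotonicity argument in the spirit of the heat-flow proofs of Brascamp–Lieb inequalities [15], [16]. The functions are evolved by squared Bessel semigroups of dimensions zero and one [17]. We verify the properties of this evolution directly.

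Sums of log-convex functions are log-convex. By adding a constant and then letting it tend to zero, we may assume that every $f_i$ is bounded below by a positive number.

For $\tau>0$ and $y\ge0$, let $V_{\tau,y}$ be the sum of a Poisson number, with mean $y/(2\tau)$, of independent exponential variables with mean $2\tau$. Set $V_{0,y}=y$. Then
$$E[e^{-kV_{\tau,y}}]=\exp\Big(-\frac{ky}{1+2k\tau}\Big),\qquad k\ge0. \tag{14}$$
In particular, the sum of independent variables $V_{\tau,y}$ and $V_{\tau,y'}$ has the law of $V_{\tau,y+y'}$.

For one of the functions $f=f_i$ and for $d\ge0$, define
$$v_d(\tau,y)=E\big[f(V_{\tau,y}+\min(\tau,d)z^2)\big],\qquad\ell_d=\log v_d,$$
where $z$ is independent of $V_{\tau,y}$. Primes denote derivatives in $y$.

*Lemma 2:*

(a) The function $v_d$ is continuous on $[0,\infty)^2$. For $\tau>0$ it is smooth in $y$, with $|\partial_y^mv_d|\le\tau^{-m}\|f\|_\infty$. For $\tau\notin\{0,d\}$,
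$$\partial_\tau\ell_d=2y\big(\ell_d''+(\ell_d')^2\big)+\mathbf 1_{\{d>\tau\}}\ell_d'. \tag{15}$$

(b) For $\tau>0$ we have $\ell_d''\ge0$, and $\ell_d'(\tau,y)$ is nondecreasing in $d$.

*Proof:* (a) Conditioning on the Poisson number expresses $v_d$ as a Poisson average of a sequence bounded by $\|f\|_\infty$. Each $y$-derivative takes a forward difference of that sequence and divides by $2\tau$. This gives the derivative bound for any bounded $f$.

For $f(y)=e^{-ky}$, equation (14) gives
$$v_d=(1+2k\min(\tau,d))^{-1/2}\exp\Big(-\frac{ky}{1+2k\tau}\Big).$$
This function is continuous and satisfies $\partial_\tau v_d=2yv_d''+\mathbf 1_{\{d>\tau\}}v_d'$ for $\tau\ne d$.

Our $f$ is continuous and has a finite limit at infinity. By the Stone–Weierstrass theorem it is a uniform limit of linear combinations of these exponentials. Continuity passes to the limit, and so does the equation, by the derivative bound. Dividing by $v_d$ gives (15).

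(b) Fix $\tau$, $y$ and $d$, and put $m=\min(\tau,d)$. The function $\bar f(t)=E[f(t+V_{\tau,y}+mz^2)]$ is log-convex. Hence $\bar f(a+b)\bar f(0)\ge\bar f(a)\bar f(b)$ for $a,b\ge0$. For independent nonnegative variables $A$ and $B$ it follows that
$$E[\bar f(A+B)]\,\bar f(0)\ge E[\bar f(A)]\,E[\bar f(B)]. \tag{16}$$
Taking $A$ and $B$ to be copies of $V_{\tau,\epsilon}$ gives $\ell_d(y+2\epsilon)+\ell_d(y)\ge2\ell_d(y+\epsilon)$. So $\ell_d''\ge0$.

Now let $\hat d\ge d$ and $\hat m=\min(\tau,\hat d)$. There is an independent $B\ge0$ such that $mz^2+B$ has the law of $\hat mz^2$. Indeed,
$$\Big(\frac{1+2km}{1+2k\hat m}\Big)^{1/2}=\exp\Big(-\int_0^\infty(1-e^{-kt})\,\frac{e^{-t/(2\hat m)}-e^{-t/(2m)}}{2t}\,dt\Big)$$
is the Laplace transform of an infinitely divisible law, with the convention $e^{-t/0}=0$. Use this $B$ and $A=V_{\tau,\epsilon}$ in (16). The result is
$$\ell_{\hat d}(y+\epsilon)-\ell_{\hat d}(y)\ge\ell_d(y+\epsilon)-\ell_d(y),$$
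which proves the monotonicity in $d$. ∎

Let $\ell_{ia}$ be the function $\ell_d$ formed from $f_i$ and $d=d_a$. Define
$$L_i=\sum_aU_{ia}^2\ell_{ia},\qquad F(\tau,x)=\exp\sum_iL_i(\tau,x_i^2),$$
$$X_i(\tau)=\sum_aU_{ia}\sqrt{(d_a-\tau)_+}\,z_a,\qquad M(\tau)=E[F(\tau,X(\tau))].$$
The function $M$ is continuous. The left side of (5) is $M(0)$, and the right side is $M(\max_ad_a)$. It remains to show that $M$ has a nonnegative derivative at every $\tau>0$ different from all the $d_a$.

At such a point, let
$$\Pi=\mathbf U\,\mathrm{diag}(\mathbf 1_{\{d_a>\tau\}})\,\mathbf U^T,\qquad c_i=\Pi_{ii}=\sum_aU_{ia}^2\mathbf 1_{\{d_a>\tau\}}.$$
By Lemma 2(a), the derivatives of $F$ used below grow at most polynomially in $x$, locally uniformly in $\tau$. Differentiation under the expectation and Gaussian integration by parts give
$$\frac{dM}{d\tau}=E\Big[\Big(\partial_\tau F-\tfrac12\mathrm{Tr}[\Pi\,\nabla_x^2F]\Big)(\tau,X(\tau))\Big]. \tag{17}$$

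Put $b_i=x_iL_i'(\tau,x_i^2)$. Since $\Pi$ is an orthogonal projection and $L_i''\ge0$,
$$\frac{\mathrm{Tr}[\Pi\,\nabla_x^2F]}{2F}=2b^T\Pi b+\sum_ic_i\big(L_i'+2x_i^2L_i''\big)\le\sum_i\Big[2x_i^2\big(L_i''+(L_i')^2\big)+c_iL_i'\Big]. \tag{18}$$

For fixed $i$, the weights $U_{ia}^2$ sum to one. Jensen's inequality gives
$$\sum_aU_{ia}^2(\ell_{ia}')^2\ge(L_i')^2 .$$
By Lemma 2(b), both $\ell_{ia}'$ and $\mathbf 1_{\{d_a>\tau\}}$ are nondecreasing functions of $d_a$. Chebyshev's sum inequality gives
$$\sum_aU_{ia}^2\mathbf 1_{\{d_a>\tau\}}\ell_{ia}'\ge c_iL_i' .$$
Together with (15), these two bounds show that $\partial_\tau F/F=\sum_i\partial_\tau L_i$ is at least the right side of (18). The integrand in (17) is therefore nonnegative. ∎

## Appendix III: Proof of Proposition 1(i)

Fix $\theta,\lambda>0$ and put $f(t)=e^{-\theta\kappa(t)}$. We follow the two steps of Appendix I. The Gaussian proxy must now be matched under the weight $f$, which changes its scale.

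*Lemma 3 (Weighted Matching):* Let $\xi$ be a nonzero star variable. There exist $s>0$ and a symmetric variable $\eta$ with a density such that:

(A) $E[f(\eta)]=E[f(sz)]$.

(B) For every bounded measurable $D$ that is nondecreasing on $[0,r]$,
$$\frac{E[f(\xi)D(|\xi|)]}{E[f(\xi)]}\le\frac{E[f(\eta)D(|\eta|)]}{E[f(\eta)]}.$$

(C) $\Pr(\eta\in A)\le\Pr(|sz|\le|A|/2)$ for every Borel set $A$ of Lebesgue measure $|A|$.

*Proof:* Let $q$ and $\sigma$ be as in Lemma 1. Put
$$S(t)=\Pr(|\xi|>t),\qquad I(t)=E[f(\xi);\,|\xi|\le t].$$
Write $q_s,S_s,I_s$ for the same quantities formed from $sz$. Then
$$S(t)=S_{\sigma(t)}(t),\qquad I(t)\ge I_{\sigma(t)}(t),\qquad q(t)\le q_{\sigma(t)}(t)\ \text{ a.e.} \tag{19}$$
For the middle inequality, note that $\Pr(|\xi|\le t')\ge\Pr(\sigma(t)|z|\le t')$ for $t'\le t$. The function $f\mathbf 1_{[0,t]}$ is a nonnegative mixture of the indicators $\mathbf 1_{[0,t']}$ with $t'\le t$, so the inequality follows by integration.

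We also have
$$\frac{S_s(t)}{q_s(t)}=\int_t^\infty e^{-(v^2-t^2)/(2s^2)}dv,\qquad\frac{I_s(t)}{q_s(t)}=\int_0^tf(v)\,e^{(t^2-v^2)/(2s^2)}dv .$$
The first integral increases with $s$ and the second decreases. With (19), this shows that for each $s>0$ and almost every $t$,
$$\sigma(t)\ge s\ \Longrightarrow\ \frac qS\le\frac{q_s}{S_s},\qquad\qquad\sigma(t)\le s\ \Longrightarrow\ \frac qI\le\frac{q_s}{I_s}. \tag{20}$$

*Choice of $s$ and $\eta$.* The ratio $I_s(r)/S_s(r)$ is continuous in $s$ and tends to infinity as $s\to0$. By (19), it is at most $I(r)/S(r)$ at $s=\sigma(r)$. We can therefore choose $s\in(0,\sigma(r)]$ and $c$ such that
$$I(r)=cI_s(r),\qquad S(r)=cS_s(r).$$
Since $s\le\sigma(r)$, we have $c\ge1$.

Let $\eta$ be symmetric, with $|\eta|$ having density $q_s$ on $(0,r]$ and $q/c$ on $(r,\infty)$. The total mass is one. Since $f$ is constant beyond $r$, property (A) holds, and $E[f(\xi)]=cE[f(\eta)]$.

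*Proof of (B).* The two normalized weighted laws agree on $(r,\infty)$ and give equal mass to $[0,r]$. It is thus enough to prove the stochastic ordering
$$I(t)\ge cI_s(t),\qquad0\le t\le r. \tag{21}$$
Let $t_0=\inf\{t\in(0,r]:\sigma(t)\ge s\}$.

On $(t_0,r]$, the first implication in (20) shows that $S/S_s$ is nondecreasing. Its value at $r$ is $c$, so $S\le cS_s$ there. The same implication then gives $q\le cq_s$ almost everywhere on $(t_0,r]$. Hence, for $t\in[t_0,r]$,
$$I(t)=I(r)-\int_t^rfq\ \ge\ cI_s(r)-c\int_t^rfq_s=cI_s(t).$$
If $t_0>0$, the second implication in (20) shows that $I/I_s$ is nonincreasing on $(0,t_0]$. Its value at $t_0$ is at least $c$. This proves (21), the case $t=0$ being trivial.

*Proof of (C).* Define $\Lambda(t)=t$ on $[0,r]$. For $t>r$ define $\Lambda(t)$ by $cS_s(\Lambda(t))=S(t)$. Extend $\Lambda$ to an odd function. It is nondecreasing and locally absolutely continuous, and $\Lambda(\eta)$ has the law of $sz$.

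Let $H=2\varphi/Q$ be the Gaussian hazard rate, which is increasing. For $t>r$ we have $\sigma(t)\ge s$. We also have $\Lambda(t)/s\ge t/\sigma(t)$, because $c\ge1$. Thus, for almost every $t>r$,
$$\Lambda'(t)=\frac{q(t)/S(t)}{q_s(\Lambda(t))/S_s(\Lambda(t))}\le\frac{H(t/\sigma(t))/\sigma(t)}{H(\Lambda(t)/s)/s}\le1 .$$
So $\Lambda$ is 1-Lipschitz. For compact $A$ it follows that
$$\Pr(\eta\in A)\le\Pr(sz\in\Lambda(A))\le\Pr(|sz|\le|A|/2).$$
Inner regularity extends this to Borel sets. ∎

We now prove (3). Put $F(v)=\prod_if((\mathbf Uv)_i)$. For a vector $\zeta$ with independent symmetric entries, define
$$\mathcal R(\zeta)=\frac{E[F(\zeta)]}{\prod_aE[f(\zeta_a)]}.$$
We must show that $\mathcal R(\xi)\le1$. Apply Lemma 3 to each nonzero component to obtain numbers $s_a$ and independent variables $\eta_a$. For a zero component set $s_a=0$ and $\eta_a=0$.

*Step 1: $\mathcal R(\xi)\le\mathcal R(\eta)$.* Replace the components one at a time. When component $a$ is replaced, let $\zeta(t)$ be the current vector with its $a$th entry set to $t$. Put $D(t)=E[F(\zeta(t))]/f(t)$. This function is bounded. It is even because $F$ is even and the other entries are symmetric.

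For $|t|\le r$, orthonormality of $\mathbf U$ gives
$$D(t)=E\Big[\exp\Big(-\theta\sum_{b\ne a}\zeta_b^2+\theta\sum_i\big((\mathbf U\zeta(t))_i^2-\lambda\big)_+\Big)\Big].$$
This expression is convex in $t$. So $D$ is nondecreasing on $[0,r]$, and by (B) the replacement does not decrease $\mathcal R$.

*Step 2: $\mathcal R(\eta)\le\mathcal R(s_1z_1,\dots,s_Nz_N)$.* By (A) the denominators agree. The function $f$ is a mixture of indicators of intervals $[-t,t]$ with $0<t\le\infty$. Hence $F$ is a mixture of indicators of symmetric convex sets
$$K=\{v:|(\mathbf Uv)_i|\le t_i\text{ for all }i\}.$$
It suffices to compare the probabilities of each such set. We work in the subspace of nonzero components and discard any constraint that is trivial there. The comparison combines rearrangement with Kanter's peakedness argument [18], as in [19].

The Brascamp–Lieb–Luttinger inequality [20] states that
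$$\int\prod_j\chi_j(b_j^Tv)\,dv\le\int\prod_j\chi_j^*(b_j^Tv)\,dv$$
for vectors $b_j$ and nonnegative integrable functions $\chi_j$ on $\mathbb R$, where $\chi_j^*$ is the symmetric decreasing rearrangement. Apply it to the densities of the $\eta_a$ together with the interval indicators. We obtain
$$\Pr(\eta\in K)\le\Pr(\eta^*\in K),$$
where the $\eta_a^*$ are independent and have the rearranged densities. By (C), $|\eta_a^*|$ is stochastically larger than $|s_az_a|$.

Now replace $\eta_a^*$ by $s_az_a$, one component at a time. The other components have symmetric unimodal densities, so their joint law is a mixture of uniform laws on symmetric boxes. For each box, the probability of $K$ when the $a$th entry equals $t$ is an even function of $t$. It is also log-concave, since marginals of log-concave functions are log-concave [21]. It is therefore nonincreasing in $|t|$. So no replacement decreases the probability of $K$.

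*Step 3: The Gaussian case.* Apply Proposition 4 with $d_a=s_a^2$ and $f_i(y)=e^{-\theta\min(y,\lambda)}$. Since $\sum_iU_{ia}^2=1$, it gives $\mathcal R(s_1z_1,\dots,s_Nz_N)\le1$. The three steps together prove (3). ∎

## Appendix IV: Proof of Proposition 5

Star variables satisfy (6) by Proposition 3. Conversely, assume (6). We may suppose that $\xi$ is not almost surely zero. Put $S(t)=\Pr(|\xi|>t)$.

Let $\omega\ge0$ be smooth with compact support in $(0,\infty)$, and define $\psi(x)=\int\kappa_{t^2}(x)\,\omega(t)\,dt$. This function is smooth and is constant for large $|x|$. Direct differentiation gives
$$\tfrac12\psi''(x)=\int_{|x|}^\infty\omega(t)\,dt-|x|\,\omega(|x|),\qquad\psi(x)-\tfrac12x\psi'(x)=\int_0^{|x|}t^2\omega(t)\,dt. \tag{22}$$

By integration, (6) holds with $\psi$ in place of $\kappa_\lambda$. All derivatives of $\psi$, and also $x\psi'(x)$, are bounded. Expanding at $\epsilon=0$ therefore yields
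$$\tfrac12E[s^2\psi''(\xi)-\xi\psi'(\xi)]+E[\psi(\xi)]\ge E[\psi(sz)]. \tag{23}$$
With $w=t/s$, we have
$$E[\kappa_{t^2}(sz)]=s^2\big[1+(w^2-1)Q(w)-2w\varphi(w)\big].$$
Substituting this and (22) into (23) gives
$$E\big[|\xi|\,\omega(|\xi|)\big]\le\int\omega(t)\Big[(w^2-1)\big(S(t)-Q(w)\big)+2w\varphi(w)\Big]dt .$$

Since $\omega$ is arbitrary, $|\xi|$ has a density $q$ on $(0,\infty)$. Taking all rational $s$ and using continuity in $w$, we find that for almost every $t>0$ and all $w>0$,
$$t\,q(t)\le(w^2-1)\big(S(t)-Q(w)\big)+2w\varphi(w). \tag{24}$$

The function $S$ is continuous on $(0,\infty)$, with $S(0+)>0$ and $S(\infty)=0$. So the set of $t>0$ where $0<S(t)<1$ is a nonempty open interval $(t_1,t_2)$. On it, choose $w=w(t)=Q^{-1}(S(t))$ in (24). Since $q=2\varphi(w)w'$, we obtain $tw'(t)\le w(t)$. Thus $w(t)/t$ is positive and nonincreasing on $(t_1,t_2)$.

If $t_1>0$, then $w(t)\to0$ as $t\downarrow t_1$. If $t_2<\infty$, then $w(t)\to\infty$ as $t\uparrow t_2$. Both contradict this monotonicity. Hence the interval is $(0,\infty)$ and $\sigma(t)=t/w(t)$ is nondecreasing. By Lemma 1, $\xi$ is a star variable. ∎
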